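\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\wnl}{\mathfrak{w}}
\newcommand{\unl}{\mathfrak{u}}
\newcommand{\tp}{^{\mathrm T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Lyapunov-Tailored Kernels: Mesh-Independent Local Convergence of Collocation Policy Iteration for Analytic Optimal Control}
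\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest kernel implementation of policy iteration collocates the critic equation at the kernel centers and interpolates the improved policy. Its known error bounds cover one step and assume that the collocation scheme converges. This paper constructs a kernel for which both the scheme and the whole recursion provably converge. We treat real-analytic control-affine problems whose Hamilton--Jacobi--Bellman equation has an analytic, exponentially stabilizing solution, on any compact part of the basin of attraction. The kernel has a closed form in terms of a polynomial map that satisfies a Lyapunov inequality for the optimal closed loop, and such a map always exists. For every sufficiently dense set of centers and every initial policy sufficiently close to the optimal one, all collocation matrices are invertible, all improved policies are stabilizing, and the recursion converges quadratically with constants independent of the centers. No separation of the centers, oversampling, or regularization is needed. In exact arithmetic, the error in the value and the policy after $\ell$ steps is $O(e^{-c/h}+2^{-2^{\ell-1}})$, where $h$ is the fill distance. We also show how to compute a valid initial policy from the problem data.
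\end{abstract}

\section{Introduction}

An optimal feedback law for a nonlinear system is determined by the Hamilton--Jacobi--Bellman (HJB) equation. Policy iteration (PI) replaces this equation by a sequence of linear ones. A critic evaluates the current policy, and an actor improves it. In practice both steps are carried out in finite-dimensional spaces \cite{beard,abukhalaf}, and the designer must choose the bases. The question is which bases make the computed recursion converge while keeping the controllers stabilizing.

The first obstacle lies in the recursion itself. PI is Newton's method \cite{kleinman,puterman}, but in a deterministic problem the actor differentiates the value function, and the critic equation does not in general restore the derivative \cite{ehringPI}. The usual Newton theory therefore does not apply in spaces of finite smoothness. One line of work avoids the difficulty through physical or artificial viscosity \cite{tangtran,gomes}.

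The second obstacle lies in the discretization. The cheapest kernel critic expands the value function in kernel sections and enforces the equation at their centers. This is Kansa's square collocation method \cite{kansa}, whose matrix can be singular \cite{hon}. Its standard convergence theory uses more test points than centers \cite{schaback,cheung} and does not cover the square case; see also \cite[Rem.~4.2]{avesani}. Symmetric collocation is better understood \cite{giesl}, but its basis changes with the policy.

The works closest to ours pose PI in a reproducing kernel Hilbert space (RKHS), also called a native space. Niu et al.\ \cite{niu}, extending \cite{bouland}, propose tailoring the spaces to the dynamics. They bound the error of one actor--critic step, with square collocation as their Method (C1). Their bounds assume a convergent Galerkin scheme, and they examine the full recursion only numerically. Ehring, Azmi, and Haasdonk \cite{ehringRec} prove that minimum-norm solutions of collocated optimality conditions converge as the centers become dense, on the whole domain when the value function is analytic. They use PI with symmetric collocation to compute these minimizers. Tang \cite{tang} obtains performance bounds for a regularized operator Riccati equation in Sobolev-type native spaces. We know of no earlier convergence theorem for the recursion of \cite{niu} that is uniform in the centers and in the number of iterations.

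This paper shows that, for analytic problems, one choice of kernel removes both obstacles. In \cite{niu} the critic's kernel is a standard one, and the dynamics enter through the range spaces. Here the critic's kernel itself is built from a Lyapunov function for the closed loop and its variational equation. We obtain three results.
\begin{enumerate}
\item For every analytic, exponentially stabilizing policy there is a kernel for which Method (C1) is stable and quasi-optimal on all sufficiently dense sets of centers. The constants and the range of the critic operator are common to all nearby policies (Theorem~\ref{thm:critic}). Sobolev native spaces have no such common range (Proposition~\ref{prop:sobolev}).
\item If the kernel is tailored to an analytic, exponentially stabilizing optimal policy, the full recursion converges locally and quadratically, uniformly in the centers. Its policies are stabilizing, and its limit is exponentially accurate in the fill distance (Theorem~\ref{thm:main}). This is the main result.
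\item A Taylor polynomial computed from the problem data is a valid initial policy if the first step uses centers near the origin (Corollary~\ref{cor:start}). Under an additional quadratic Lyapunov inequality, a fixed number of continuation steps from the linear-quadratic regulator also suffices (Theorem~\ref{thm:lqr}). The benchmark of \cite{niu} satisfies this inequality.
\end{enumerate}

The key step is a G\aa rding inequality for collocation at real points. It draws on several classical ideas. Arnold and Wendland \cite{arnold} analyzed spline collocation as a Galerkin method in another inner product, and the passage from a G\aa rding inequality to stability follows Schatz \cite{schatz}. Holomorphic vector fields transverse to a pseudoconvex boundary act as elliptic Toeplitz operators in the theory of \cite{boutet}. We use an elementary substitute for that theory, modeled on \cite{arveson}. Analytic native spaces have also been used for Koopman operators near equilibria \cite{mauroy,ishikawa}.

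\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and Hermitian product, and $a'$ for the Jacobian of a map $a$. Transposition never includes conjugation, and $R[u]\triangleq u\tp Ru$. A holomorphic function is called real if it is real at real points. The section of a kernel $\knl$ at $\xi$ is $\knl_\xi\triangleq\knl(\cdot,\xi)$. Positive constants $c,C$ may change from line to line. They may depend on the problem, the sets $\Omega,\Omega_0$ below, and the kernel, but never on the centers or the iteration index.

\section{Problem Formulation}

Consider the system and cost
\[
\dot x=f(x)+g(x)u,\qquad \int_0^\infty \big(x\tp Qx+R[u]\big)\,\mathrm dt,
\]
with $x\in\RR^n$, $u\in\RR^m$, and symmetric $Q\succeq0$, $R\succ0$. A policy $\mu$ has closed-loop field $a_\mu\triangleq f+g\mu$ and cost $V_\mu$. Define
\[
A(\mu)v\triangleq a_\mu\tp\nabla v,\qquad b(\mu)\triangleq-x\tp Qx-R[\mu],\qquad Bv\triangleq-\tfrac12R^{-1}g\tp\nabla v.
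\]
The HJB equation is $\cF(v)\triangleq f\tp\nabla v+x\tp Qx-R[Bv]=0$. Completing the square gives
\begin{equation}\label{eq:square}
A(\mu)v-b(\mu)=\cF(v)+R[\mu-Bv].
\end{equation}
We call a $C^1$ field $a$ \emph{stable} on an open set $\cO\ni0$ if $a(0)=0$, the matrix $a'(0)$ is Hurwitz, and every trajectory from $\cO$ stays in $\cO$ and tends to $0$.

\begin{assumption}\label{ass}
(a) The maps $f,g$ are real analytic on $\cO$, and $f(0)=0$. (b) The HJB equation has a real-analytic solution $V^\star$ on $\cO$ with $V^\star(0)=0$ and $\nabla V^\star(0)=0$, such that the closed-loop field $a^\star$ of $\mu^\star\triangleq BV^\star$ is stable on $\cO$.
\end{assumption}

Part (a) is in force throughout, and part (b) is used from Section~\ref{sec:full} on. By \eqref{eq:square}, $\mu^\star$ is optimal among controls that steer the state to $0$ within $\cO$. A $C^2$ solution with the other properties in (b) is automatically analytic, because the graph of its gradient is an open piece of the stable manifold of an analytic Hamiltonian system; cf.\ \cite{lukes}.

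Fix a compact neighborhood $\Omega\subset\cO$ of the origin and a closed cube $\Omega_0\subset\Omega$. The set $\Omega$ need not be invariant. A \emph{center set} is a finite set $\Xi\subset\Omega\setminus\{0\}$. The origin is omitted because the critic equation is vacuous there. Put
\[
H_\Xi\triangleq\operatorname{span}\{\knl_\xi:\xi\in\Xi\},\qquad h_\Xi\triangleq\max_{x\in\Omega_0}\min_{\xi\in\Xi}|x-\xi|.
\]
The number $h_\Xi$ is at most the usual fill distance of $\Xi$ in $\Omega$.

Algorithm~\ref{alg} is the actor--critic scheme of \cite{niu} with critic (C1). The actor uses the centers of the next critic step. Its $i$th kernel $\unl_i$ is obtained by applying the component $B_i$ of $B$ to both variables of $\knl$. The real function $\nu^\ell$ models a perturbation of the data.

\begin{algorithm}[h]
\caption{Collocation policy iteration}\label{alg}
\begin{algorithmic}[1]
\State Choose a policy $\mu^0$ and center sets $\Xi^1,\Xi^2,\dots$
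\For{$\ell=1,2,\dots$}
\State Critic: find $v^\ell\in H_{\Xi^\ell}$ with $A(\mu^{\ell-1})v^\ell=b(\mu^{\ell-1})+\nu^\ell$ at all points of $\Xi^\ell$.
\State Actor: let $\mu_i^\ell\in\operatorname{span}\{\unl_i(\cdot,\xi):\xi\in\Xi^{\ell+1}\}$ interpolate $B_iv^\ell$ on $\Xi^{\ell+1}$, for $1\le i\le m$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Tailoring the Native Space to a Lyapunov Function}

\subsection{Lyapunov Feature Maps}

Let $\Psi:\RR^n\to\RR^p$ be a polynomial map with $\Psi(0)=0$ whose first $n$ components form an invertible linear map $Tx$. Set
\[
\Lambda(x,\eta)\triangleq|\Psi(x)|^2+|\Psi'(x)\eta|^2,\qquad S\triangleq\{|\Psi|<1\},\qquad \widehat S\triangleq\{|\Psi|\le1\}.
\]
Given a field $a$, let $\dot\Lambda$ be the derivative of $\Lambda$ along $\dot x=a(x)$, $\dot\eta=a'(x)\eta$.

\begin{definition}\label{def:lfm}
The map $\Psi$ is a \emph{Lyapunov feature map} for $a$ if $\Omega\subset S$, $\widehat S\subset\cO$, and $\dot\Lambda<0$ on $\{\Lambda=1\}$.
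\end{definition}

Thus $\Lambda$ combines a Lyapunov function with a contraction metric; cf.\ \cite{forni}. The inequality is strict on a compact set, so it persists under changes of $a$ that are small in $C^1(\widehat S)$. Taking $\eta=0$ shows that $S$ and $\widehat S$ are forward invariant. Existence follows from a variant of Massera's construction \cite{massera}.

\begin{lemma}\label{lem:exist}
Every smooth field that is stable on $\cO$ has a Lyapunov feature map.
\end{lemma}
\begin{proof}
The flow $\phi_t$ and its spatial derivatives decay exponentially, locally uniformly on $\cO$. The closure $K_0$ of the forward orbit of $\Omega$ is a compact subset of $\cO$. Choose a compact neighborhood $K_1\subset\cO$ of $K_0$ and a smooth function $\chi$ equal to $0$ on $K_0$ and to $1$ on $\partial K_1$. Put $\psi(x)=(\sigma x,\chi(x)/\sigma)$ and
\[
\Lambda_\infty(x,\eta)=\int_0^\infty\big(|(\psi\circ\phi_t)(x)|^2+|(\psi\circ\phi_t)'(x)\eta|^2\big)\,\mathrm dt.
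\]
For small $\sigma>0$ we have $\Lambda_\infty(\cdot,0)<1$ on $\Omega$ and $\Lambda_\infty(\cdot,0)>1$ on $\partial K_1$. Moreover,
\[
\dot\Lambda_\infty=-|\psi|^2-|\psi'\eta|^2\le-\sigma^2(|x|^2+|\eta|^2).
\]

Let $\Psi_1=\sqrt\tau\,(\psi\circ\phi_{j\tau})_{0\le j\le k}$. Its first $n$ components are $\sqrt\tau\sigma x$, and its function $\Lambda_1$ is a Riemann sum for $\Lambda_\infty$. As $\tau\to0$ and $k\tau\to\infty$,
\[
|\Lambda_1-\Lambda_\infty|+|\dot\Lambda_1-\dot\Lambda_\infty|\le o(1)(1+|\eta|^2)\quad\text{on }K_1\times\RR^n.
\]
In particular, $\{\Lambda_1=1\}$ stays away from $(0,0)$. For suitable $\tau,k$ we therefore have $|\Psi_1|<1$ on $\Omega$, $|\Psi_1|>1$ on $\partial K_1$, and $\dot\Lambda_1<0$ wherever $x\in K_1$ and $\Lambda_1=1$.

Extend the remaining components of $\Psi_1$ smoothly from a neighborhood of $K_1$ to $\RR^n$. Append a smooth component that vanishes near $\{x\in K_1:|\Psi_1|\le1\}$ and equals $2$ outside $K_1$. The resulting map has all the required properties except that it is not polynomial. Since $\Lambda\ge|Tx|^2+|T\eta|^2$, these properties concern a fixed compact set, and they survive $C^2$-small changes of the components after the first $n$. Approximate those components by polynomials vanishing at $0$.
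\end{proof}

\subsection{The Kernel and Its Complex Domain}

For a shape parameter $\theta>0$, define
\begin{equation}\label{eq:kernel}
\knl(x,y)\triangleq\sum_{k\ge2}\frac{L(x,y)^k}{k^3},\qquad
L(x,y)\triangleq\frac{(1+2\theta)\Psi(x)\tp\Psi(y)+\theta^2|\Psi(x)|^2|\Psi(y)|^2}{(1+\theta|\Psi(x)|^2)(1+\theta|\Psi(y)|^2)}.
\end{equation}
Thus $\knl=\operatorname{Li}_3(L)-L$, where $\operatorname{Li}_3$ is the trilogarithm. The algorithm uses only this real formula. For the analysis, define for $z\in\CC^n$
\[
\Lambda_\theta(z)\triangleq|\re\Psi(z)|^2+(1+4\theta)|\im\Psi(z)|^2,\qquad D\triangleq\{\Lambda_\theta<1\},\qquad
\Phi\triangleq\frac{\big(\sqrt{1+2\theta}\,\Psi,\ \theta\Psi\tp\Psi\big)}{1+\theta\Psi\tp\Psi}.
\]
Then $D\cap\RR^n=S$ and $L(x,y)=\langle\Phi(x),\Phi(y)\rangle$. On $\{\Lambda_\theta<2\}$ the denominator of $\Phi$ has real part greater than $1/2$. There $\Phi$ is a holomorphic embedding into $\CC^{p+1}$, because
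\[
Tz=\frac{(\Phi_1,\dots,\Phi_n)}{\sqrt{1+2\theta}\,(1-\Phi_{p+1})}.
\]
Expanding the squares gives
\begin{equation}\label{eq:ball}
1-|\Phi|^2=\frac{1-\Lambda_\theta}{|1+\theta\Psi\tp\Psi|^2}.
\end{equation}
So $\Phi$ maps $D$ into the unit ball $\BB\subset\CC^{p+1}$, and \eqref{eq:kernel} converges on $S\times S$. Embedding a real ellipsoid in a complex ball in this way is a classical device; cf.\ \cite{webster}.

\begin{lemma}\label{lem:complex}
Let $\mu$ be real analytic on $\cO$, with $\mu(0)=0$ and $a=a_\mu$ stable on $\cO$. Let $\Psi$ be a Lyapunov feature map for $a$. For all sufficiently large $\theta$:
\begin{enumerate}
\item[(T1)] $f,g,\mu$ extend holomorphically to a neighborhood of $\{\Lambda_\theta\le1\}$;
\item[(T2)] the derivative $\dot\Lambda_\theta$ along $\dot z=a(z)$ is negative on $\{\Lambda_\theta=1\}$;
\item[(T3)] $D$ is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
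Let $U$ be a complex neighborhood of $\widehat S$ to which $f,g,\mu$ extend. Put $\epsilon=(1+4\theta)^{-1/2}$ and use the coordinates $z=x+i\epsilon\eta$. Then $\Lambda_\theta\ge|Tx|^2+|T\eta|^2$, and $\Lambda_\theta\to\Lambda$ in $C^1$ on bounded sets as $\epsilon\to0$. Hence $\{\Lambda_\theta\le1\}$ and $\{\Lambda_\theta=1\}$ eventually lie in any given neighborhoods of $\{\Lambda\le1\}$ and $\{\Lambda=1\}$. This gives (T1).

In these coordinates the complex field is $(\re a,\epsilon^{-1}\im a)$. It converges uniformly near $\{\Lambda\le1\}$ to $(a(x),a'(x)\eta)$. This gives (T2), so $D$ is forward invariant.

The points whose trajectories stay in $U$ and tend to $0$ form an open set containing $\widehat S$. It contains $D$ for small $\epsilon$. Each point of $D$ is then joined to $0$ within $D$, which gives (T3).
\end{proof}

\begin{definition}
For $\mu$ and $\Psi$ as in Lemma~\ref{lem:complex}, the kernel \eqref{eq:kernel} is \emph{tailored to $\mu$} if (T1)--(T3) hold.
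\end{definition}

By Lemmas~\ref{lem:exist} and~\ref{lem:complex}, every such policy has a tailored kernel. Fix one. By (T2), $\overline D=\{\Lambda_\theta\le1\}$ and $\partial D=\{\Lambda_\theta=1\}$.

The sets $\{\Lambda_\theta<\sigma\}$ with $1<\sigma<2$ form a neighborhood basis of $\overline D$. Given $\sigma$, identity \eqref{eq:ball} lets us choose $s$ with $1<s<\min_{\Lambda_\theta=\sigma}|\Phi|$. Then
\begin{equation}\label{eq:X}
X\triangleq\Phi(\{\Lambda_\theta<\sigma\})\cap s\BB
\end{equation}
is a closed complex submanifold of $s\BB$, and $X\cap\partial\BB=\Phi(\partial D)$. Cartan's theorems, recalled in Section~\ref{app:complex}, apply to $X$.

\subsection{The Spaces of Values, Residuals, and Policies}

Give the homogeneous polynomials of degree $k$ on $\CC^{p+1}$ the inner product with reproducing kernel $\langle\zeta,\omega\rangle^k$. The monomials are orthogonal, and $\|\zeta^\alpha\|^2=\alpha!/k!$. Write $F=\sum_kF_k$ for the homogeneous expansion of a holomorphic function on $\BB$, and put $\bar k=\max(k,1)$. Let $\cD_\beta$ be the Hilbert space with norm
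\[
\|F\|_\beta^2=\sum_{k\ge0}\bar k^\beta\|F_k\|^2.
\]
Its subspace $\cD_\beta^0=\{F_0=F_1=0\}$ has kernel $\sum_{k\ge2}k^{-\beta}\langle\zeta,\omega\rangle^k$. Define four spaces of functions on $D$, each with the quotient norm:
\[
\cV\triangleq\cD_4^0\circ\Phi\ \subset\ \cH\triangleq\cD_3^0\circ\Phi\ \subset\ \cW\triangleq\cD_2^0\circ\Phi\ \subset\ \cA\triangleq\cD_2\circ\Phi.
\]
By the feature map theorem \cite[Th.~1]{niu}, $\cH$ is the complexified native space of $\knl$. Likewise, $\cW$ has kernel $\wnl=\sum_{k\ge2}k^{-2}L^k$. The basis functions come from $\cH$, but we measure values in $\cV$ and residuals in $\cW$. Policies are measured in
\[
\cM\triangleq\{\mu\in\cA^m:\mu(0)=0\}.
\]

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item[(a)] For $u,w\in\cA$, we have $\sup_D|u|\le C\|u\|_\cA$ and $\|uw\|_\cA\le C\|u\|_\cA\|w\|_\cA$.
\item[(b)] Every $u$ holomorphic near $\overline D$ lies in $\cA$. It lies in $\cV$ if also $u(0)=0$ and $\nabla u(0)=0$.
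\item[(c)] $\cW=\{u\in\cA:u(0)=0,\ \nabla u(0)=0\}$, with equivalent norms.
\item[(d)] Each partial derivative is bounded from $\cV$ to $\cA$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $\BB$ we have $|F|\le\sum_k\|F_k\|\le C\|F\|_2$. The number $\|F_k\|$ is the Euclidean norm of the symmetric tensor representing $F_k$. Symmetrization is an orthogonal projection, so $\|F_jG_k\|\le\|F_j\|\|G_k\|$. Since $\overline{j+k}\le\bar j+\bar k$, Young's convolution inequality gives
\[
\|FG\|_2\le\|F\|_2\sum_k\|G_k\|+\|G\|_2\sum_j\|F_j\|\le C\|F\|_2\|G\|_2.
\]
Both bounds pass to the quotient.

(b), (c) For $X$ as in \eqref{eq:X} with $\sigma$ close to $1$, Cartan's theorem gives $u=F\circ\Phi$ with $F$ holomorphic on $s\BB$. The number $\|F_k\|^2$ is $\binom{k+p}{k}$ times the mean of $|F_k|^2$ over $\partial\BB$, so it decays geometrically. Hence $F$ lies in every $\cD_\beta$.

Now let $F\in\cD_\beta$ be arbitrary, and suppose that $u=F\circ\Phi$ and its gradient vanish at $0$. Then $F(0)=0$, and $\mathrm dF(0)$ annihilates the tangent space of $X$. There is a holomorphic $G$ on $s\BB$ with $G|_X=0$ and $\mathrm dG(0)=\mathrm dF(0)$. Thus $u=(F-G)\circ\Phi$ with $F-G\in\cD_\beta^0$. This proves (b) and the nontrivial inclusion in (c). The norms are equivalent by the open mapping theorem.

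(d) On monomials one checks that $\|\partial_iF_k\|\le k\|F_k\|$. So $\partial_i:\cD_4\to\cD_2$ is bounded. Apply the chain rule, (a), and (b).
\end{proof}

It follows that $B:\cV\to\cM$ is bounded. For $\mu_1,\mu_2\in\cM$, the operator $A(\mu_1):\cV\to\cW$ is bounded, $b(\mu_1)\in\cW$, and
\begin{equation}\label{eq:lip}
\|A(\mu_1)-A(\mu_2)\|_{\cV\to\cW}\le C\|\mu_1-\mu_2\|_\cM,\qquad \|R[\mu_1]\|_\cW\le C\|\mu_1\|_\cM^2.
\end{equation}

\subsection{A G\aa rding Inequality and the Range of $A(\mu)$}

Let $E:\cW\to\cD_2^0$ be the minimum-norm extension. It is an isometry, and it is the adjoint of the feature operator $F\mapsto F\circ\Phi$. The map $\Gamma F\triangleq\sum_kF_k/\bar k$ is an isometry from $\cD_2$ onto $\cD_4$. Define
\[
J:\cW\to\cV,\qquad Jw\triangleq(\Gamma Ew)\circ\Phi.
\]
Then $\|J\|\le1$. Since $E\wnl_\xi=\sum_{k\ge2}k^{-2}\langle\cdot,\Phi(\xi)\rangle^k$, we have
\begin{equation}\label{eq:J}
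J\wnl_\xi=\knl_\xi.
\end{equation}
Hence the collocation matrix has entries
\[
(A(\mu)\knl_{\xi_j})(\xi_k)=(A(\mu)J\wnl_{\xi_j},\wnl_{\xi_k})_\cW.
\]
In other words, Method (C1) is the Galerkin method for $A(\mu)J$ on $\cW$, with equal trial and test spaces.

\begin{theorem}\label{thm:garding}
Let the kernel be tailored to $\mu$, and write $A=A(\mu)$. There are $\gamma>0$ and a compact self-adjoint operator $\mathcal K$ on $\cW$ such that
\begin{equation}\label{eq:garding}
-\re(AJw,w)_\cW\ge\gamma\|w\|_\cW^2-(\mathcal Kw,w)_\cW\qquad\text{for all }w\in\cW.
\end{equation}
Moreover, $A:\cV\to\cW$ and $J:\cW\to\cV$ are isomorphisms.
\end{theorem}
\begin{proof}
\emph{Step 1: lifting to the ball.} Choose $X$ as in \eqref{eq:X} and holomorphic functions $Y_i$ on $s\BB$ with $Y_i\circ\Phi=a_\mu\tp\nabla\Phi_i$. On $\cD_2$, let $M_G$ denote multiplication by $G$, and put
\[
M_i=M_{\zeta_i},\qquad \Sigma_i=\partial_i\Gamma,\qquad \widetilde A=\sum_iM_{Y_i}\Sigma_i.
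\]
These operators are bounded. Since $Y_i(0)=0$, the operator $\widetilde A$ preserves $\cD_2^0$. The chain rule gives $AJw=(\widetilde AEw)\circ\Phi$, and therefore
\begin{equation}\label{eq:lift}
(AJw,w)_\cW=(\widetilde AEw,Ew)_2.
\end{equation}

\emph{Step 2: a positive symbol.} Let $y(\zeta)=-\re\sum_iY_i(\zeta)\bar\zeta_i$. For $z\in\partial D$, identity \eqref{eq:ball} and (T2) give
\[
2y(\Phi(z))=-\frac{\mathrm d}{\mathrm dt}|\Phi|^2=-\frac{\dot\Lambda_\theta}{|1+\theta\Psi\tp\Psi|^2}>0.
\]
The compact set $\{\zeta\in\partial\BB:y(\zeta)\le0\}$ is thus disjoint from $X$. Choose finitely many holomorphic functions $G_j$ on $s\BB$ that vanish on $X$ and have no common zero on this set. After multiplying them by a large constant, we have
\begin{equation}\label{eq:symbol}
y+\sum_j|G_j|^2\ge\gamma>0\quad\text{on }\partial\BB.
\end{equation}

\emph{Step 3: positivity modulo compact operators.} For $F$ homogeneous of degree $k\ge1$, computation on monomials gives
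\[
M_i^*F=\big(k/\overline{k-1}\big)^2\,\Sigma_iF,\qquad
\sum_iM_i\Sigma_iF=F,\qquad
(\Sigma_iM_j-M_j\Sigma_i)F=\frac{\delta_{ij}F-M_j\Sigma_iF}{k+1}.
\]
Each degree contributes a finite-dimensional space. Hence $M_i^*-\Sigma_i$, $I-\sum_iM_iM_i^*$, and $M_i^*M_j-M_jM_i^*$ are compact.

Modulo compact operators, the $M_i$ therefore generate a commutative unital $C^*$-algebra. Each character of this algebra sends $(M_i)_i$ to a point $\zeta\in\partial\BB$, and it sends $\Sigma_i$ to $\bar\zeta_i$. If $G$ is holomorphic on $s\BB$, its Taylor series converges in $\cD_2$, hence in multiplier norm. So the character sends $M_G$ to $G(\zeta)$.

By \eqref{eq:symbol}, every character is nonnegative on the class of
\[
-\tfrac12(\widetilde A+\widetilde A^*)+\sum_jM_{G_j}M_{G_j}^*-\gamma I.
\]
This class is therefore positive, and it has a positive representative. So there is a compact self-adjoint $\mathcal K_0$ such that
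\begin{equation}\label{eq:ballgarding}
-\re(\widetilde AF,F)_2\ge\gamma\|F\|_2^2-(\mathcal K_0F,F)_2-\sum_j\|M_{G_j}^*F\|_2^2\qquad\text{for all }F\in\cD_2.
\end{equation}

\emph{Step 4: returning to $D$.} For $H\in\cD_2^0$,
\[
(M_{G_j}^*Ew,H)_2=(w,(G_jH)\circ\Phi)_\cW=0.
\]
Thus $M_{G_j}^*E$ takes values in the polynomials of degree at most one, and it has finite rank. Setting $F=Ew$ in \eqref{eq:ballgarding} and using \eqref{eq:lift} proves \eqref{eq:garding}.

\emph{Step 5: invertibility.} By the Lax--Milgram lemma, $\mathcal K-AJ$ is invertible. Hence $AJ$ is Fredholm of index zero.

If $Av=0$, then $v$ is constant along the trajectories in $S$. These tend to $0$, so $v=0$ on $S$, and $v=0$ on $D$ by (T3). If $Jw=0$, then $(\Gamma Ew,Ew)_2=(Jw,w)_\cW=0$, so $w=0$. Thus $AJ$ is injective, and hence bijective. It follows that $A$ is onto as well as injective, and that $J=A^{-1}(AJ)$ is an isomorphism.
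\end{proof}

By \eqref{eq:lip}, all policies close to $\mu$ in $\cM$ give isomorphisms onto the same space $\cW$. The critic therefore recovers the derivative that the actor uses. The next result shows that this fails for Sobolev--Mat\'ern spaces normalized at the origin, as soon as a change of policy turns the closed-loop field somewhere.

\begin{proposition}\label{prop:sobolev}
Let $a$ be smooth and stable on $\cO$, and let $S\subset\cO$ be an open, forward invariant neighborhood of $0$. Let $\tilde a$ be a $C^1$ field with $\tilde a(0)=0$, such that $a(x)$ and $\tilde a(x)$ are linearly independent at some $x\in S$. Let $\mathcal X$ be a Hilbert space of $C^1$ functions on $S$ that vanish at $0$, with continuous point evaluation of values and gradients. If $\mathcal X$ contains the restriction of every smooth function on $\cO$ that vanishes near $0$, then $\tilde a\tp\nabla\mathcal X\not\subset a\tp\nabla\mathcal X$.
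\end{proposition}
\begin{proof}
Suppose that the inclusion holds. Since $a\tp\nabla$ is injective on $\mathcal X$, the equation $a\tp\nabla Zv=\tilde a\tp\nabla v$ defines a linear operator $Z$. It is bounded by the closed graph theorem.

For small real $s$, the trajectory $x_s(t)$ of $a+s\tilde a$ from $x$ stays in $S$ and tends to $0$. It depends continuously on $s$, uniformly in $t\ge0$. Fix such an $s_1\ne0$ with $|s_1|\|Z\|<1$. The curve $x_{s_1}$ leaves $x$ transversally to $x_0$, so it contains a point outside the closure of the curve $x_0$. Take a smooth bump function $w\ge0$ that is positive at this point and vanishes near that closure.

Let $\phi_t$ be the flow of $a$. The function $v=-\int_0^\infty w\circ\phi_t\,\mathrm dt$ lies in $\mathcal X$ and solves $a\tp\nabla v=w$. So $v_s=(I+sZ)^{-1}v$ solves $(a+s\tilde a)\tp\nabla v_s=w$, and
\[
v_s(x)=-\int_0^\infty w(x_s(t))\,\mathrm dt.
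\]
The left side is analytic for $|s|\|Z\|<1$. The right side vanishes near $s=0$ but not at $s_1$. This is a contradiction.
\end{proof}

\section{Convergence of Collocation Policy Iteration}

\subsection{Error Bounds for the Critic}

Let $\Pi_\Xi$ be the $\cW$-orthogonal projection onto $W_\Xi\triangleq\operatorname{span}\{\wnl_\xi:\xi\in\Xi\}$. Then $\Pi_\Xi w=0$ exactly when $w$ vanishes on $\Xi$. Denote the best approximation error by
\[
d_\Xi(v)\triangleq\min_{u\in H_\Xi}\|v-u\|_\cV.
\]

\begin{theorem}\label{thm:critic}
Let the kernel be tailored to $\mu$. Then $d_\Xi(v)\to0$ as $h_\Xi\to0$, for every $v\in\cV$. There are $h_0,\rho_0,C_0>0$ such that, whenever $h_\Xi\le h_0$ and $\|\tilde\mu-\mu\|_\cM\le\rho_0$, the collocation matrix of $A(\tilde\mu)$ on $\Xi$ is invertible and
\begin{equation}\label{eq:stab}
\|u\|_\cV\le C_0\|\Pi_\Xi A(\tilde\mu)u\|_\cW\qquad\text{for all }u\in H_\Xi.
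\end{equation}
If in addition $v\in\cV$, $\nu\in\cW$, and $\hat v\in H_\Xi$ satisfies $A(\tilde\mu)\hat v=A(\tilde\mu)v+\nu$ on $\Xi$, then
\begin{equation}\label{eq:cea}
\|\hat v-v\|_\cV\le C\big(d_\Xi(v)+\|\nu\|_\cW\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $h_{\Xi_k}\to0$ and $w\in\cW$. The functions $r_k=w-\Pi_{\Xi_k}w$ are bounded in $\cW$ and vanish on $\Xi_k$. By Lemma~\ref{lem:zeros} in the appendix, they tend to zero pointwise on $D$, hence weakly. Therefore $\|r_k\|_\cW^2=(r_k,w)_\cW\to0$, so $\Pi_{\Xi_k}\to I$ strongly. Since $J$ is onto and $JW_\Xi=H_\Xi$ by \eqref{eq:J}, the first claim follows.

Write $A=A(\mu)$. We claim that $\|w\|_\cW\le C\|\Pi_\Xi AJw\|_\cW$ on $W_\Xi$ when $h_\Xi$ is small. Otherwise there are unit vectors $w_k\in W_{\Xi_k}$ with $h_{\Xi_k}\to0$ and $\Pi_{\Xi_k}AJw_k\to0$. Pass to a subsequence with weak limit $w$. For each $u\in\cW$,
\[
(AJw,u)_\cW=\lim_k(AJw_k,\Pi_{\Xi_k}u)_\cW=0.
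\]
Hence $w=0$ and $\mathcal Kw_k\to0$. Also $(AJw_k,w_k)_\cW=(\Pi_{\Xi_k}AJw_k,w_k)_\cW\to0$. This contradicts \eqref{eq:garding}.

Since $\|J\|\le1$, the claim gives \eqref{eq:stab} for $\tilde\mu=\mu$. By \eqref{eq:lip}, the estimate persists with twice the constant when $\rho_0$ is small.

The space $\cW$ contains all polynomials without constant or linear terms, and these take arbitrary values on $\Xi$. So the $\wnl_\xi$ are linearly independent, and so are the $\knl_\xi=J\wnl_\xi$. The matrix is then invertible by \eqref{eq:stab}. To obtain \eqref{eq:cea}, apply \eqref{eq:stab} to $\hat v-u$, where $u\in H_\Xi$ is the best approximation of $v$.
\end{proof}

Thus Method (C1) is a convergent Galerkin scheme for $A(\tilde\mu):\cV\to\cW$, with uniformly bounded Galerkin operators. The policy $\mu$ need not be close to optimal, and the kernel is constructed from $\mu$ and the system alone.

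\subsection{Error Bounds for the Actor}

\begin{lemma}\label{lem:actor}
Let $v\in\cV$, and let $\hat\mu$ be the actor interpolant of $Bv$ on $\Xi$. Then $\hat\mu$ is holomorphic on $D$, and $\hat\mu(0)=0$. For each compact $K\subset D$ there are $c,C>0$ such that
\[
\|\hat\mu-Bv\|_{C^1(K)}\le Ce^{-c/h_\Xi}\|v\|_\cV.
\]
\end{lemma}
\begin{proof}
The function $\unl_i(\cdot,\xi)$ is the image under $B_i$ of the Riesz representer in $\cH$ of $u\mapsto(B_iu)(\xi)$. Hence $\hat\mu_i=B_iv_i$, where $v_i$ is the $\cH$-orthogonal projection of $v$ onto the span of these representers. In particular, the interpolant exists and is unique even if its Gram matrix is singular.

We have $\nabla v_i(0)=0$ and $\sup_D|v_i-v|\le C\|v\|_\cV$. By Cauchy's estimates, $B_i(v_i-v)$ is bounded by $C\|v\|_\cV$ on each compact subset of $D$. It vanishes on $\Xi$, so Lemma~\ref{lem:zeros} applies.
\end{proof}

\subsection{Error Bounds for the Full Recursion}\label{sec:full}

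Let the kernel be tailored to $\mu^\star$. The difference between $V^\star$ and $A(\mu^\star)^{-1}b(\mu^\star)$ is constant along trajectories in $S$, so it is zero. Thus $V^\star\in\cV$. Define
\[
e_0\triangleq\min\{\|u\|_\cM:u=\mu^0-\mu^\star\text{ on }\Xi^1\},\qquad e_\ell\triangleq\|v^\ell-V^\star\|_\cV\quad(\ell\ge1).
\]
If $\mu^0\in\cM$, then $e_0\le\|\mu^0-\mu^\star\|_\cM$ for every $\Xi^1$. For a fixed $\Xi^1$, the number $e_0$ is a norm of finitely many values of $\mu^0-\mu^\star$. In that case uniform closeness makes $e_0$ small, and $\mu^0$ needs no regularity.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Then kernels tailored to $\mu^\star$ exist. For each of them there are positive constants $\rho,h_1,\delta,c,C,C_1$, with $C_1\rho\le1/4$, that have the following property. Suppose that $e_0\le\rho$, and that $h_{\Xi^\ell}\le h_1$ and $\|\nu^\ell\|_\cW\le\delta$ for all $\ell$. Then, for every $\ell\ge1$:
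\begin{enumerate}
\item[(i)] The critic matrix in Algorithm~\ref{alg} is invertible, and
\begin{equation}\label{eq:rec}
e_\ell\le C_1\big(e_{\ell-1}^2+d_{\Xi^\ell}(V^\star)+\|\nu^\ell\|_\cW\big)\le\tfrac34\rho.
\end{equation}
\item[(ii)] Under the policy $\mu^\ell$, trajectories from $\Omega$ stay in $S$ and satisfy $|x(t)|\le Ce^{-ct}|x(0)|$.
\item[(iii)] Suppose that $\Xi^j=\Xi$ and $\nu^j=0$ for all $j\ge2$. Then there is exactly one real $v_\Xi\in H_\Xi$ with $\|v_\Xi-V^\star\|_\cV\le\rho$ that solves the HJB equation on $\Xi$. It satisfies
\begin{equation}\label{eq:quad}
\|v_\Xi-V^\star\|_\cV\le2C_1d_\Xi(V^\star),\qquad \|v^{\ell+1}-v_\Xi\|_\cV\le C_1\|v^\ell-v_\Xi\|_\cV^2.
\end{equation}
\item[(iv)] In the setting of (iii), put $\varepsilon_\ell=e^{-c/h_\Xi}+2^{-2^{\ell-1}}$. Then
\[
\|v^\ell-V^\star\|_{C^2(\Omega)}+\|\mu^\ell-\mu^\star\|_{C^1(\Omega)}\le C\varepsilon_\ell,
\]
and $0\le V_{\mu^\ell}(x)-V^\star(x)\le C\varepsilon_\ell^2|x|^2$ for all $x\in\Omega$.
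\end{enumerate}
\end{theorem}
\begin{proof}
Existence of the kernel follows from Lemmas~\ref{lem:exist} and~\ref{lem:complex}. We choose $C_1$ first, then $\rho$, and then $h_1\le h_0$ and $\delta$.

(i) The critic sees $\mu^{\ell-1}$ only through its values on $\Xi^\ell$. For $\ell\ge2$ we may therefore replace it by $\tilde\mu=Bv^{\ell-1}$. For $\ell=1$ we replace it by $\tilde\mu=\mu^\star+u$, where $u$ attains $e_0$. In both cases
\[
\|\tilde\mu-\mu^\star\|_\cM\le\max(1,\|B\|)\,e_{\ell-1}.
\]
Require $\max(1,\|B\|)\rho\le\rho_0$. If $e_{\ell-1}\le\rho$, then Theorem~\ref{thm:critic} applies. By \eqref{eq:square},
\[
A(\tilde\mu)v^\ell=A(\tilde\mu)V^\star-R[\tilde\mu-\mu^\star]+\nu^\ell\quad\text{on }\Xi^\ell.
\]
Now \eqref{eq:cea} and \eqref{eq:lip} give the first inequality in \eqref{eq:rec}, with $C_1$ independent of $\rho$. Enlarge $C_1$ so that also $C_0\|R[Bu]\|_\cW\le C_1\|u\|_\cV^2$ on $\cV$.

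Require $C_1\rho\le1/4$. Choose $h_1,\delta$ so that $C_1(d_\Xi(V^\star)+\delta)\le\rho/2$ whenever $h_\Xi\le h_1$. Induction proves (i). All the linear systems are real, so the iterates are real.

(ii) There is a compact set $K$ with $\Omega\subset K\subset S$ such that the following holds. Every field that vanishes at $0$ and is close enough to $a^\star$ in $C^1(K)$ keeps trajectories from $\Omega$ in $K$, with uniform exponential decay. This follows from a quadratic Lyapunov function near $0$ and continuous dependence over the bounded time needed to reach that neighborhood. By Lemma~\ref{lem:actor} and Cauchy's estimates, $\mu^\ell(0)=0$ and
\[
\|\mu^\ell-\mu^\star\|_{C^1(K)}\le C(\rho+e^{-c/h_1}).
\]
So (ii) holds when $\rho$ and $h_1$ are small.

(iii) For real $v\in\cV$ with $\|v-V^\star\|_\cV\le\rho$, let $\mathcal Tv\in H_\Xi$ be the unperturbed critic solution for the policy $Bv$. By the proof of (i), $\mathcal T$ maps this ball continuously into its intersection with $H_\Xi$. That intersection is nonempty, compact, and convex, so Brouwer's theorem gives a fixed point $v_\Xi$.

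By \eqref{eq:square}, the fixed points are exactly the elements of the intersection with $\cF(v)=0$ on $\Xi$. Applying \eqref{eq:rec} at a fixed point gives the first bound in \eqref{eq:quad}. Using \eqref{eq:square} with $v_\Xi$, we find
\[
\Pi_\Xi A(Bv)(\mathcal Tv-v_\Xi)=-\Pi_\Xi R[B(v-v_\Xi)].
\]
By \eqref{eq:stab}, $\|\mathcal Tv-v_\Xi\|_\cV\le C_1\|v-v_\Xi\|_\cV^2$, which gives the second bound. On the ball we have $C_1\|v-v_\Xi\|_\cV\le1/2$. Hence the fixed point is unique, and
\begin{equation}\label{eq:double}
C_1\|v^\ell-v_\Xi\|_\cV\le2^{-2^{\ell-1}}.
\end{equation}

(iv) Put $u=v_\Xi-V^\star$ and $\hat\mu=\mu^\star+\frac12Bu$. Since $\cF$ is quadratic and $\cF(V^\star)=0$,
\[
A(\hat\mu)u=\cF(v_\Xi).
\]
This function is bounded in $\cW$ independently of $\Xi$, and it vanishes on $\Xi\cup\{0\}$.

Choose $P_0\succ0$ with $P_0(a^\star)'(0)+(a^\star)'(0)\tp P_0\prec0$. Fix a small closed complex ellipsoid $\mathcal E=\{\bar z\tp P_0z\le s\}\subset D$ on which the Hermitian part of $P_0(a^\star)'$ is negative definite. For small $\rho$, Cauchy's estimates give the same property for $a_{\hat\mu}$, with a uniform bound. Its flow $\hat\phi_t$ therefore preserves $\mathcal E$ and tends to $0$ at a uniform exponential rate. Consequently,
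\[
u(z)=-\int_0^\infty\cF(v_\Xi)(\hat\phi_t(z))\,\mathrm dt\qquad\text{for }z\in\mathcal E.
\]
Lemma~\ref{lem:zeros} gives $|\cF(v_\Xi)(z)|\le Ce^{-c/h_\Xi}|z|$ on $\mathcal E$. Hence $\sup_{\mathcal E}|u|\le Ce^{-c/h_\Xi}$.

Since $\sup_D|u|\le C$, inequality \eqref{eq:three} gives $\|u\|_{C^2(K)}\le Ce^{-c/h_\Xi}$ with a smaller $c$. Together with \eqref{eq:double} and Lemma~\ref{lem:actor}, this proves the first estimate, in fact on $K$.

Finally, integrate \eqref{eq:square} with $v=V^\star$ along a trajectory of $a_{\mu^\ell}$:
\[
V_{\mu^\ell}(x)-V^\star(x)=\int_0^\infty R[\mu^\ell-\mu^\star](x(t))\,\mathrm dt.
\]
On $K$ we have $|\mu^\ell(x)-\mu^\star(x)|\le C\varepsilon_\ell|x|$. So (ii) gives the bound on the cost.
\end{proof}

In exact arithmetic, accuracy $\varepsilon$ in the value and the policy thus takes $O(\log^n(1/\varepsilon))$ centers and $O(\log\log(1/\varepsilon))$ iterations. Parts (i) and (ii) also allow any adaptive rule for adding or removing centers, provided that the fill distance stays below $h_1$.

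\subsection{Choice of the Initial Policy}

The Taylor coefficients of $\mu^\star$ at the origin can be computed from the problem data. One solves the algebraic Riccati equation and then one linear system per degree \cite{albrekht,lukes}.

\begin{corollary}\label{cor:start}
In Theorem~\ref{thm:main}, take $\Omega_0$ to be a cube about $0$ on which the Taylor series of $\mu^\star$ converges uniformly to $\mu^\star$. Fix $\Xi^1\subset\Omega_0$ with $h_{\Xi^1}\le h_1$. Then $e_0\le\rho$ whenever $\mu^0$ is a Taylor polynomial of $\mu^\star$ of sufficiently high degree. The degree is independent of the later center sets and of the target accuracy.
\end{corollary}
\begin{proof}
The number $e_0$ is a norm of the values of $\mu^0-\mu^\star$ on the fixed finite set $\Xi^1$. These values tend to zero as the degree grows.
\end{proof}

The conclusions of Theorem~\ref{thm:main} then hold on all of $\Omega$, including points where the Taylor series diverges. When a linear feature map is available, one can instead start from the linear-quadratic regulator and keep a single center set. For $0<\lambda\le1$, put
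\[
f_\lambda(x)=\lambda^{-1}f(\lambda x),\qquad g_\lambda(x)=g(\lambda x),\qquad V^\star_\lambda(x)=\lambda^{-2}V^\star(\lambda x).
\]
Define these maps at $\lambda=0$ by continuity. Then $V^\star_\lambda$ solves the HJB equation for $(f_\lambda,g_\lambda)$, and $V^\star_0$ is the quadratic form given by the stabilizing Riccati solution. Let $B_\lambda$ be the operator $B$ for $g_\lambda$.

\begin{theorem}\label{thm:lqr}
Let Assumption~\ref{ass} hold. Suppose that $P\succ0$ and $\kappa>0$ satisfy $\Omega\subset\{x\tp Px<1\}$, $\{x\tp Px\le1\}\subset\cO$, and
\begin{equation}\label{eq:quadlyap}
x\tp Pa^\star(x)+\eta\tp P(a^\star)'(x)\eta\le-\kappa(x\tp Px+\eta\tp P\eta)\quad\text{whenever }x\tp Px+\eta\tp P\eta\le1.
\end{equation}
Take $\Psi(x)=P^{1/2}x$. For every sufficiently large $\theta$, the kernel is tailored to $\mu^\star$, and there are $h_2>0$ and an integer $k$ with the following property.

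Let $h_\Xi\le h_2$ and $\hat v^0=V^\star_0$. For $j=1,\dots,k$, let $\hat v^j\in H_\Xi$ be the unperturbed critic solution for the system $(f_{j/k},g_{j/k})$ and the policy $B_{j/k}\hat v^{j-1}$. These steps are well defined, and $\mu^0=B\hat v^k$ satisfies $e_0\le\rho$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:quadlyap} at $(\lambda x,\lambda\eta)$ and divide by $\lambda^2$. This shows that each scaled optimal field $\lambda^{-1}a^\star(\lambda x)$ satisfies the same inequality, as does its limit at $\lambda=0$. These fields are stable on $\lambda^{-1}\cO\supset\widehat S$, read as $\RR^n$ at $\lambda=0$.

Extend $f,g,V^\star$ to a convex complex neighborhood $U$ of $\widehat S$. The scaled maps are holomorphic on $U$ and depend continuously on $\lambda\in[0,1]$, locally uniformly on $U$. The proof of (T1) and (T2) is therefore uniform in $\lambda$, and $D$ does not depend on $\lambda$. So for large $\theta$, one kernel is tailored to all the scaled optimal policies.

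By the closed graph theorem, the inclusions in Lemma~\ref{lem:calculus}(b) are continuous for locally uniform convergence on $U$. Hence the entries of $f_\lambda,g_\lambda$ are continuous in $\cA$, and $V^\star_\lambda$ is continuous in $\cV$. Estimate \eqref{eq:stab} survives small changes of the operator. By compactness of $[0,1]$, the constants $h_0,\rho_0,C_0,C_1$ can be chosen uniformly in $\lambda$. Since $d_\Xi$ is $1$-Lipschitz, $d_\Xi(V^\star_\lambda)\to0$ uniformly in $\lambda$ as well.

The proof of Theorem~\ref{thm:main}(i) now gives $h_2$ and $\rho'>0$, with $\|B\|\rho'\le\rho$, such that one step at any parameter $\lambda$ maps the real $\rho'$-ball about $V^\star_\lambda$ into the $\frac34\rho'$-ball. Choose $k$ so that $\|V^\star_{j/k}-V^\star_{(j-1)/k}\|_\cV\le\rho'/4$ for all $j$. Induction gives $\|\hat v^j-V^\star_{j/k}\|_\cV\le\frac34\rho'$. The case $j=k$ proves the claim.
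\end{proof}

\section{Example}

Consider the benchmark of \cite{niu}. Put $\omega=2+\cos2x_1$ and $\sigma=\sin2x_1$. The data are $Q=I$, $R=1$, $\Omega=[-1,1]^2$, and
\[
f=\big(-x_1+x_2,\ -\tfrac12x_1-\tfrac12(1-\omega^2)x_2\big)\tp,\qquad g=(0,\omega)\tp.
\]
Assumption~\ref{ass} holds on $\cO=\RR^2$, with
\[
V^\star=\tfrac12x_1^2+x_2^2,\qquad a^\star=\big(-x_1+x_2,\ -\tfrac12x_1-\tfrac12(1+\omega^2)x_2\big)\tp.
\]
We verify \eqref{eq:quadlyap} for $P=\frac49I$. The lower left entry of $(a^\star)'$ is $-\frac12+2\omega\sigma x_2$. Young's inequality gives
\begin{align*}
x\tp a^\star&\le-\tfrac34x_1^2-\tfrac14x_2^2-\tfrac12\omega^2x_2^2,\\
\eta\tp(a^\star)'\eta&\le-\tfrac34\eta_1^2-\tfrac14\eta_2^2+2\sigma^2x_2^2\eta_1^2.
\end{align*}
Since $3|\sigma|-\cos2x_1\le\sqrt{10}<16/5$, we have $3|\sigma|\le\omega+6/5$. If $|x|^2+|\eta|^2\le9/4$, the Cauchy--Schwarz inequality then yields
\[
2\sigma^2x_2^2\eta_1^2\le\tfrac29\big(\omega+\tfrac65\big)^2x_2^2\eta_1^2
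\le\tfrac29\big(\omega^2x_2^2+\tfrac{36}{25}\eta_1^2\big)(\eta_1^2+x_2^2)
\le\tfrac12\omega^2x_2^2+\tfrac{18}{25}\eta_1^2.
\]
Adding these bounds proves \eqref{eq:quadlyap} with $\kappa=3/100$. Also $x\tp Px\le8/9$ on $\Omega$. Theorems~\ref{thm:main} and~\ref{thm:lqr} therefore apply on the whole square, with $\Psi(x)=\frac23x$ in \eqref{eq:kernel} and any sufficiently large $\theta$.

\section{Conclusion}

For analytic problems with an analytic, exponentially stabilizing solution, a kernel built from a Lyapunov feature map makes square collocation a convergent Galerkin method. With this kernel, the actor--critic recursion of \cite{niu} converges locally and quadratically, uniformly over all sufficiently dense center sets. Its policies are stabilizing, and its limit is exponentially accurate.

The result has limits. The feature map must satisfy an inequality for the optimal closed loop, so choosing it requires approximate knowledge of that closed loop in $C^1$. The thresholds for $\theta$, the fill distance, and the initial error come from compactness and are not explicit. Perturbations are measured in a native norm, as in \cite{niu}, so the theorems do not bound the effect of rounding errors. On equispaced points, exponential accuracy is known to entail exponential sensitivity to pointwise noise \cite{platte}. Computable thresholds and well-conditioned choices of centers are natural next questions.

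\section{Appendices}

\subsection{Results from Complex Analysis}\label{app:complex}

We use the following consequences of Cartan's Theorems A and B.

\begin{theorem}[{\cite[Ch.~VII]{hormander}}]
Let $X$ be a closed complex submanifold of an open ball in a complex Euclidean space. Every holomorphic function on $X$ extends holomorphically to the ball. The holomorphic functions on the ball that vanish on $X$ have no other common zero. At each point of $X$, their differentials span the annihilator of the tangent space.
\end{theorem}

We also use propagation of smallness. Let $D\subset\CC^n$ be open and connected. Let $K_0,K\subset D$ be compact, where $K_0$ has nonempty interior. There are a compact $K'\subset D$ and constants $C>0$ and $0<\tau<1$ such that every holomorphic $u$ on $D$ satisfies
\begin{equation}\label{eq:three}
\|u\|_{C^2(K)}\le C\big(\sup_{K_0}|u|\big)^{\tau}\big(\sup_{K'}|u|\big)^{1-\tau}.
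\end{equation}
This follows from Hadamard's three-circles theorem on complex lines, applied along finite chains of balls, and from Cauchy's estimates.

\subsection{Holomorphic Functions with Scattered Zeros}

Madych and Nelson \cite[Lemma~1]{madych} proved that there is an integer $\gamma_n$ with the following property. Divide a cube in $\RR^n$ into $q^n$ equal subcubes, where $q\ge\gamma_n(k+1)$, and pick a point in each. A polynomial of degree at most $k$ that is bounded by $1$ at these points is bounded by $e^{2n\gamma_n(k+1)}$ on the cube. The next lemma is a standard type of consequence.

\begin{lemma}\label{lem:zeros}
Let $D\subset\CC^n$ be open and connected, with $\Omega\subset D$. For each compact $K\subset D$ there are a compact $K'\subset D$ and $c,C>0$ such that
\[
\|u\|_{C^2(K)}\le Ce^{-c/h_\Xi}\sup_{K'}|u|
\]
for every center set $\Xi$ and every holomorphic $u$ on $D$ that vanishes on $\Xi$.
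\end{lemma}
\begin{proof}
Take a closed ball in $D$ about the midpoint of $\Omega_0$, and normalize $u$ so that $|u|\le1$ on it. Let $K_0$ be the concentric ball smaller by a factor $t$, and let $\Omega_1$ be a real cube inscribed in $K_0$. Fix $t$ so small that $\Omega_1\subset\Omega_0$ and $te^{2n\gamma_n}(1+2\sqrt n)^n\le1/2$.

Let $k$ be the largest integer for which the side of $\Omega_1$ is at least $3h_\Xi\gamma_n(k+1)$. We may assume $k\ge0$, since otherwise $h_\Xi$ is bounded below and Cauchy's estimates suffice. When $\Omega_1$ is divided with $q=\gamma_n(k+1)$, every subcube contains a center.

The Taylor polynomial $u_k$ of degree $k$ satisfies $|u-u_k|\le2t^{k+1}$ on $K_0$. So $|u_k|\le2t^{k+1}$ at these centers, and $|u_k|\le2(te^{2n\gamma_n})^{k+1}$ on $\Omega_1$. Bernstein's growth inequality in each variable gives
\[
\sup_{K_0}|u_k|\le(1+2\sqrt n)^{nk}\sup_{\Omega_1}|u_k|\le2^{-k}.
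\]
Hence $\sup_{K_0}|u|\le2^{1-k}\le Ce^{-c/h_\Xi}$. Now apply \eqref{eq:three}.
\end{proof}

\end{document}
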